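# Forgetting in the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

The Information Bottleneck (IB) objective $I(X;Z)-\beta I(Y;Z)$ favors a non-trivial representation once $\beta$ exceeds the learnability threshold $\beta_0$. Wu, Fischer, Chuang and Tegmark measured this threshold on CIFAR10 by training at large $\beta$ and lowering $\beta$ until the model forgot. We ask how far below $\beta_0$ a representation can survive as a local minimum, and call the limit the *forgetting threshold* $\beta_F$. The ratio $\beta_0/\beta_F$ is unbounded, and we determine its worst case in three settings. For representations with $m$ states it lies between $\log m$ and $\frac{m}{m-1}\log m$. For datasets with $C$ labels it is $\Theta(C)$. If labels are resampled with probability $\gamma$, it is exactly $(1-\gamma)\log(1/\gamma)/(1-\gamma+\gamma\log\gamma)$. Beyond our upper bounds, every non-trivial encoder has a straight descent path to a trivial one. The main tool is an inequality, with an optimal constant, that converts contraction of KL divergence into contraction of reverse KL divergence.

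## 1 INTRODUCTION

The *Information Bottleneck* of Tishby et al. (2000) selects an encoder $p(z|x)$ for data $(X,Y)$ by minimizing

$$\mathrm{IB}_\beta=I(X;Z)-\beta I(Y;Z).\tag{1}$$

An encoder is *trivial* if $Z$ is independent of $X$. Wu et al. (2019) identified the threshold $\beta_0$ above which some encoder does better than the trivial ones, and gave computable upper bounds for it.

Their CIFAR10 models would not train from scratch near the predicted threshold. They therefore started at $\beta=100$, annealed $\beta$ downward, and recorded where performance fell to chance. This protocol follows a local minimum, whereas $\beta_0$ describes the global minimum. Does IB forget at the same $\beta$ at which it becomes learnable? If not, how different can the two values be?

We answer these questions for the exact objective on finite alphabets. All logarithms are natural.

- We define the forgetting threshold $\beta_F$ and relate it to reverse KL divergence (Section 3).
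- We prove an optimal contraction inequality for reverse KL divergence. It bounds $\beta_0/\beta_F$ in terms of the number of states, the number of labels, or the label noise (Section 4).
- We show that forgetting strictly below $\beta_0$ must be abrupt, and give an error bound for annealing that uses only observable quantities (Section 6).
- We construct datasets that match the bounds (Section 7).

The results are summarized below. None depends on the number of examples.

| Constraint | Worst case of $\beta_0/\beta_F$ |
|---|---|
| $m$ representation states | between $\log m$ and $\frac{m}{m-1}\log m$ |
| at most $C$ labels | between $\lfloor C/4\rfloor/10$ and $C$ |
| $p(y\mid x)\ge\gamma\,p(y)$ for all $x,y$ | exactly $\dfrac{(1-\gamma)\log(1/\gamma)}{1-\gamma+\gamma\log\gamma}$ |

### 1.1 A Motivating Example

Take ten equally likely classes $X$, and label each example with a uniformly random *wrong* class $Y$. This is a form of class-conditional noise, known as complementary labeling (Ishida et al., 2017). Give the representation ten states. Three different values of $\beta$ then matter:

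- The second-order condition of Wu et al. (2019), and their class-conditional formula, guarantee learnability for $\beta>81$.
- The true threshold is $\beta_0=\log 10/\log(10/9)\approx21.85$. Above it, $Z=X$ is a global minimum.
- The encoder $Z=X$ remains a strict local minimum for every $\beta>9$.

Annealing from the global minimum thus underestimates $\beta_0$ by a factor of at least $2.42$. We will see that with ten states, no dataset can make this factor exceed $2.56$.

## 2 RELATED WORK

Wu et al. (2019) study the onset of learning, and Wu and Fischer (2020) study later transitions. Ngampruetikorn and Schwab (2021) develop a perturbation theory at $\beta_0$ and explain why a second-order analysis can miss it. These works do not bound local minima below $\beta_0$.

It is known that annealing can follow a suboptimal branch. Gedeon et al. (2012) analyze the bifurcations of IB problems, and Agmon (2023) discusses solutions that persist past a discontinuous bifurcation. We know of no earlier bound on the extent of this persistence in terms of $\beta_0$. A standard argument does exclude non-trivial local minima when $1/\beta$ exceeds the KL contraction coefficient of $p(y|x)$ maximized over *all* input distributions. However, two examples with disjoint label supports make that coefficient equal to one, however rare they are. The argument then covers only $\beta<1$.

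Our main tool is a strong data processing inequality; see Raginsky (2016) for background. Makur and Zheng (2015) compare a class of contraction coefficients with squared maximal correlation, losing a factor of order $1/\min_xp(x)$. Mossel et al. (2013) derive reverse hypercontractivity from log-Sobolev inequalities for reversible semigroups. Our comparison concerns a single arbitrary channel. Its proof uses truncation, a classical device for functional inequalities (Bakry et al., 1995).

Sums of forward and reverse divergences, similar to those in Eq. (3), appear in the tree reconstruction bound of Külske and Formentin (2009). Gu and Polyanskiy (2023) computed the contraction coefficient of the coloring channel, which supplies $\beta_0$ for complementary labels.

## 3 IB-FORGETTING

Let $X$ and $Y$ be dependent random variables on finite sets, with positive marginals. Representations are finite and obey the Markov chain $Z-X-Y$.

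**Definition 1.** For $m\ge2$, let $\beta_F^{(m)}$ be the infimum of the $\beta>0$ at which $\mathrm{IB}_\beta$ has a non-trivial local minimum among encoders with $m$ states. The *forgetting threshold* is $\beta_F=\inf_m\beta_F^{(m)}$.

Local minima on the boundary, such as hard clusterings, are included.

**Densities.** A density is a function $f(x)\ge0$ with $\mathbb E f(X)=1$. It induces the density $\hat f(y)=\mathbb E[f(X)\mid Y=y]$ on labels. For a density on either space, put

$$K(f)=\mathbb E\,\phi(f),\qquad L(f)=-\mathbb E\log f,\qquad \phi(t)=t\log t-t+1.$$

If $f=dQ/dP$, these are $D(Q\|P)$ and $D(P\|Q)$. We use the known relations

$$\eta:=\frac1{\beta_0}=\sup_{Z-X-Y}\frac{I(Y;Z)}{I(X;Z)}=\sup_{f\not\equiv1}\frac{K(\hat f)}{K(f)}\ \ge\ \rho^2,\tag{2}$$

where $\rho$ is the maximal correlation of $X$ and $Y$ (Anantharam et al., 2013; Wu et al., 2019).

It follows that $\beta_F^{(m)}\le\beta_0$. Indeed, for $\beta>\beta_0$ choose $f$ with $K(f)<\beta K(\hat f)$. The two-state encoder $p(1|x)=\epsilon f(x)$ has objective $\epsilon[K(f)-\beta K(\hat f)]+O(\epsilon^2)$. This is negative for small $\epsilon$, so a global minimum is non-trivial.

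**Collapsing onto one state.** Call a state $z$ *used* if $p(z)>0$. It then has densities $f_z(x)=p(z|x)/p(z)$ and $\hat f_z(y)=p(y|z)/p(y)$, and

$$I(X;Z)=\sum_zp(z)K(f_z),\qquad I(Y;Z)=\sum_zp(z)K(\hat f_z).$$

For a non-trivial encoder and a state with $f_z>0$ everywhere, define

$$R_z=\beta_0\,\frac{I(Y;Z)+L(\hat f_z)}{I(X;Z)+L(f_z)}.\tag{3}$$

The *collapse onto $z$* is the segment

$$p_t(z'|x)=(1-t)\,p(z'|x)+t\,\mathbf 1\{z'=z\},\qquad 0\le t\le1,$$

which ends at a trivial encoder.

**Lemma 1.** *Along a collapse of a non-trivial encoder, for $0<t<1$,*

$$(1-t)\frac{d}{dt}\mathrm{IB}_\beta=-\big[I(X;Z)+L(f_z)\big]\Big(1-\frac{\beta}{\beta_0}R_z\Big),$$

*where all quantities are evaluated at $p_t$.*

The proof is in Appendix B. To exclude a local minimum, it suffices to find one state for which $R_z<\beta_0/\beta$ along the collapse. Eq. (2) controls the mutual informations in $R_z$. It remains to control the reverse divergences.

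## 4 SUFFICIENT CONDITIONS FOR FORGETTING

Define

$$\Gamma(t)=\frac{t}{1-e^{-t}},\qquad \Lambda(\gamma)=\frac{(1-\gamma)\log(1/\gamma)}{\phi(\gamma)}\quad(0<\gamma<1),$$

with $\Gamma(0)=1$. The function $\Gamma$ is increasing and satisfies $\max\{1,t\}\le\Gamma(t)\le1+t$.

**Theorem 1 (Reverse contraction).** *Every positive density $f$ satisfies*

$$L(\hat f)\le\eta\,\Gamma(\log\max f)\,L(f),\tag{4}$$

$$L(\hat f)\le K(\hat f)+\eta\,\Gamma\big(K(\hat f)/\eta\big)\,L(f).\tag{5}$$

*For every $M>1$, the factor $\Gamma(\log M)$ in (4) is the smallest one valid for all datasets and all positive densities $f\le M$.*

The proof is in Appendix C. Reverse KL divergence blows up when $f$ approaches zero, yet neither inequality needs a quantitative lower bound on $f$. The idea is to apply (2) to every normalized truncation $\min(f,s)/\mathbb E\min(f,s)$ and integrate. Each truncation detects the small values of $\hat f$ at one scale.

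We say that a dataset has *noise floor* $\gamma\in(0,1)$ if $p(y|x)\ge\gamma p(y)$ for all $x,y$. This holds when each label is replaced, with probability $\gamma$, by an independent draw from $p(y)$. Write $H_\infty(Z)=-\log\max_zp(z)$. Our main result is the following.

**Theorem 2 (Straight-line forgetting).** *Suppose that a non-trivial encoder satisfies one of these conditions:*

*(a) $\beta_0/\beta>\Gamma(H_\infty(Z))$;*

*(b) $\beta_0/\beta>\max\{2,\ \Gamma(\beta_0I(Y;Z))\}$;*

*(c) the dataset has noise floor $\gamma$, and $\beta_0/\beta>\Lambda(\gamma)$.*

*Then $\mathrm{IB}_\beta$ strictly decreases along the entire collapse onto some used state. In particular, the encoder is not a local minimum.*

In (a) we collapse onto the most probable state. In (b) and (c) we collapse onto the state that is least informative about $Y$. Appendix D proves the theorem and its first corollary.

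**Corollary 2.1.** *For every dataset with $C$ labels,*

$$\frac{\beta_0}{\beta_F^{(m)}}\le\frac{m}{m-1}\log m,\qquad\frac{\beta_0}{\beta_F}\le\max\{2,\Gamma(C-1)\}\le C.$$

*If the dataset has noise floor $\gamma$, then also $\beta_0/\beta_F\le\Lambda(\gamma)$.*

The same bounds govern the iteration of Tishby et al. (2000). In our notation it is

$$p^+(z|x)=\frac{p(z)u_z(x)}{N(x)},\qquad u_z(x)=\exp\big(\beta\,\mathbb E[\log\hat f_z(Y)\mid X=x]\big),\tag{6}$$

where $N(x)=\sum_zp(z)u_z(x)$ and unused states stay unused.

**Corollary 2.2.** *Suppose that the dataset has $C$ labels and noise floor $\gamma$, and that*

$$\beta_0/\beta>\min\Big\{\tfrac{m}{m-1}\log m,\ C,\ \Lambda(\gamma)\Big\}.$$

*Then iteration (6) drives $I(X;Z)$ to zero from every initialization with $m$ states.*

The proof is in Appendix E.

## 5 DISCUSSION

**Only informative representations persist.** By Theorem 2(b) and $\Gamma(t)\le1+t$, every non-trivial local minimum at $\beta<\beta_0/2$ satisfies

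$$I(Y;Z)\ge\frac1\beta-\frac1{\beta_0},\qquad I(X;Z)\ge\frac{\beta_0}{\beta}-1.$$

Surviving at a small fraction of $\beta_0$ therefore requires a number of states exponential in $\beta_0/\beta$.

**Unused states.** Collapsing onto an unused state multiplies the objective by $1-t$. Below $\beta_0$, every non-trivial encoder has positive objective, so a non-trivial local minimum must use all of its states. Adding an erasure symbol removes such a minimum. Iteration (6) cannot make this move, since it never activates an unused state.

**Forward and reverse contraction.** Since $\max f\le1/\min_xp(x)$, Eq. (4) gives a comparison that does not involve IB:

$$\sup_{f>0,\ f\not\equiv1}\frac{L(\hat f)}{L(f)}\le\Gamma\Big(\log\frac1{\min_xp(x)}\Big)\,\eta.$$

**Scope.** Our results concern unrestricted encoders and exact mutual information. A neural parameterization or a variational approximation can create further local minima. We therefore make no claim about the accuracy of the particular CIFAR10 value reported by Wu et al. (2019).

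## 6 ESTIMATING THE LEARNABILITY THRESHOLD BY ANNEALING

An experimenter observes $\beta$ and $I(Y;Z)$ but does not know $\beta_0$. If a surviving representation is weak, these observations bound the amount by which $\beta$ can fall short of $\beta_0$.

**Theorem 3 (Gradual forgetting).** *Let $\beta\ge1$, and consider a non-trivial local minimum of $\mathrm{IB}_\beta$, or a non-trivial fixed point of (6). If*

$$\sigma:=\sqrt{\frac{I(Y;Z)}{\min_yp(y)}}<1,\qquad\text{then}\qquad\beta_0\le\beta\,\Gamma\Big(2\beta\log\frac{1+\sigma}{1-\sigma}\Big).$$

The proof is in Appendix E. The right side tends to $\beta$ as $\sigma\to0$. Hence, if $I(Y;Z)$ fades continuously to zero along non-trivial local minima as $\beta\to\beta^*\ge1$, then $\beta^*\ge\beta_0$. A branch that is forgotten strictly below $\beta_0$ must end in a jump.

## 7 WORST-CASE DATASETS

We now match the three bounds of Corollary 2.1. The first two constructions use labels that rule out examples. All proofs are in Appendix F.

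**Lemma 2.** *Let*

$$d=\min_{x\ne x'}\ \sum_{y:\ p(y|x')=0}p(y|x).$$

*If $\beta d>1$, then $Z=X$ is a strict local minimum among encoders with $|\mathcal X|$ states.*

### 7.1 Complementary Labels

**Theorem 4.** *Let $X$ be uniform on $m\ge2$ classes, and let $Y$ be uniform on the classes other than $X$. The encoder $Z=X$ is a global minimum for $\beta\ge\beta_0$ and a strict local minimum for $\beta>m-1$. Consequently,*

$$\log m\ \le\ \frac{\log m}{(m-1)\log\frac m{m-1}}\ \le\ \sup_{(X,Y)}\frac{\beta_0}{\beta_F^{(m)}}\ \le\ \frac m{m-1}\log m.$$

This determines the worst case up to an additive error that tends to zero with $m$.

### 7.2 Labels from an Error-Correcting Code

With $C$ labels, a representation can keep exponentially many examples apart. This produces a much larger gap.

**Theorem 5.** *For every $n\ge1$ there is a dataset with $C=4n$ labels and $\beta_0=n$ for which $Z=X$ is a global minimum for $\beta\ge n$ and a strict local minimum for $\beta\ge10$. In particular, $\beta_0/\beta_F\ge C/40$.*

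In Theorems 4 and 5 the surviving encoder is the one that is optimal at large $\beta$, so it lies on the annealing path.

### 7.3 Datasets with a Noise Floor

**Theorem 6.** *For every $\gamma\in(0,1)$, the supremum of $\beta_0/\beta_F$ over datasets with noise floor $\gamma$ equals $\Lambda(\gamma)$.*

Thus the gap does not require zero probabilities. The function $\Lambda(\gamma)$ grows like $\log(1/\gamma)$ as $\gamma\to0$, and is about $2.69$ at $\gamma=0.2$. As $\gamma\to1$ it tends to $2$, so even extreme label noise leaves a factor of two in the worst case.

## 8 CONCLUSION

The point at which IB forgets can lie far below the point at which it becomes learnable. In the worst case the ratio is $\log m+o(1)$ for $m$ states, $\Theta(C)$ for $C$ labels, and exactly $\Lambda(\gamma)$ under a noise floor. When the representation fades continuously, annealing does not underestimate $\beta_0$. We have not determined the exact worst case for each fixed $m$, or the leading constant in the linear law for $C$.

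# Appendix

Appendix A collects three scalar facts. Appendices B and C prove Lemma 1 and Theorem 1, and Appendix D combines them to prove Theorem 2. Appendix E treats fixed points of the iteration. Appendix F analyzes the worst-case datasets.

## A Preliminaries

Let $\psi(t)=t-1-\log t$, so that $L(f)=\mathbb E\,\psi(f)$ for a positive density $f$. Let $\phi_-(t)=\phi(\min\{t,1\})$. This function is nonincreasing and at most $\phi$. Ratios below are extended continuously at $t=1$.

**(A1)** By Taylor's formula,

$$\frac{\phi(t)}{(t-1)^2}=\int_0^1\frac{1-v}{1+v(t-1)}\,dv.$$

This is positive, decreasing in $t\ge0$, and at most $1$. Hence, for $\lambda>0$, the ratio $\phi(1-\lambda(t-1))/\phi(t)$ is increasing on $[0,1+1/\lambda]$.

**(A2)** The ratio $\psi/\phi$ is decreasing, because

$$\psi'\phi-\psi\phi'=(\log t)^2-(\sqrt t-1/\sqrt t)^2\le0.$$

Also $\psi(t)+\phi(t)=(t-1)\log t$. Thus $\psi(t)\le(\Lambda(\gamma)-1)\phi(t)$ for $t\ge\gamma$.

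**(A3)** For all $t>0$,

$$\psi(t)\le\phi(t)+\int_0^1\phi_-(t/c)\,\frac{dc}c.$$

For $t\le1$ equality holds, since the integral equals

$$\int_t^1\phi(v)\,\frac{dv}v=2t-2-(t+1)\log t.$$

For $t\ge1$, both $\psi$ and $\phi$ vanish with their first derivatives at $1$, and $\psi''=t^{-2}\le t^{-1}=\phi''$.

## B Proof of Lemma 1

For $0<t<1$ the encoder $p_t$ is non-trivial, its support does not depend on $t$, and $f_z>0$. We have

$$(1-t)\,\dot p_t(z'|x)=\mathbf 1\{z'=z\}-p_t(z'|x).$$

Differentiating the mutual information on this support gives

$$(1-t)\frac d{dt}I(X;Z)=(1-t)\sum_{x,z'}p(x)\,\dot p_t(z'|x)\log f_{z'}(x)=-L(f_z)-I(X;Z).$$

The channel $p_t(z'|y)$ has the same form as $p_t(z'|x)$, so likewise

$$(1-t)\frac d{dt}I(Y;Z)=-L(\hat f_z)-I(Y;Z).$$

Subtract $\beta$ times the second identity from the first. ∎

## C Proof of Theorem 1

**Step 1: truncations.** The map $s\mapsto\mathbb E\min(f,s)$ is a concave, piecewise linear, increasing bijection from $[0,\max f]$ to $[0,1]$. Let $s(c)$ be its inverse. For $0<c\le1$, put

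$$g_c=\frac{\min(f,s(c))}c,\qquad a(c)=\log\max g_c=\log\frac{s(c)}c.$$

Each $g_c$ is a positive density. We have $g_1=f$, and $g_c\equiv1$ for $c\le\min f$. Concavity implies that $s(c)/c$ is nondecreasing, so

$$0\le K(g_c)\le a(c)\le\log\max f.$$

**Step 2: two identities on the input side.** Let $A_c=\{x:f(x)>s(c)\}$. Except at finitely many $c$, we have $s'(c)=1/p(A_c)$, and therefore

$$c\,\partial_cg_c=\frac{\mathbf 1_{A_c}}{p(A_c)}-g_c.$$

On $A_c$ the density $g_c$ equals $e^{a(c)}$. It follows that

$$c\,\frac d{dc}K(g_c)=a(c)-K(g_c),\qquad c\,\frac d{dc}L(g_c)=1-e^{-a(c)}.$$

Both $K(g_c)$ and $L(g_c)$ are continuous, piecewise smooth, and zero for small $c$. Integration gives

$$K(f)+\int_0^1K(g_c)\frac{dc}c=\int_0^1a(c)\frac{dc}c,\qquad L(f)=\int_0^1\big(1-e^{-a(c)}\big)\frac{dc}c.\tag{7}$$

**Step 3: the output side.** Put $U(c)=\mathbb E\,\phi_-(\hat f/c)$. By (A3),

$$L(\hat f)\le K(\hat f)+\int_0^1U(c)\frac{dc}c.\tag{8}$$

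Since $g_c\le f/c$, we have $\hat g_c\le\hat f/c$. Monotonicity of $\phi_-$ and Eq. (2) give

$$U(c)\le\mathbb E\,\phi_-(\hat g_c)\le K(\hat g_c)\le\eta K(g_c).\tag{9}$$

**Step 4: the inequalities.** Substitute (9) and $K(\hat f)\le\eta K(f)$ into (8). By (7) and the identity $a=\Gamma(a)(1-e^{-a})$,

$$L(\hat f)\le\eta\int_0^1a(c)\frac{dc}c\le\eta\,\Gamma(\log\max f)\,L(f).$$

This is (4).

For (5), let $b=K(\hat f)/\eta$. Since $\hat f/c\ge\hat f$, we have $U(c)\le K(\hat f)=\eta b$. By (9) we also have $U(c)\le\eta a(c)$. Therefore

$$U(c)\le\eta\min\{a(c),b\}\le\eta\,\Gamma(b)\big(1-e^{-a(c)}\big).$$

Substituting into (8) and using (7) proves (5).

**Step 5: optimality.** Fix $M>1$ and let $\theta=1-1/M$. Take $X$ and $Y$ binary, with

$$P(X=1)=\theta,\qquad P(Y=1|X=1)=\epsilon,\qquad P(Y=1|X=0)=0.$$

A density is determined by $t=f(1)\in[0,1/\theta]$, and

$$K(f)=\theta\phi(t)+(1-\theta)\,\phi\Big(1-\frac\theta{1-\theta}(t-1)\Big).$$

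By (A1), $K(f)/\phi(t)$ is smallest at $t=0$, where it equals $\log M$. We have $\hat f(1)=t$, and (A1) also gives

$$K(\hat f)\le\theta\epsilon\,\phi(t)+\frac{\theta^2\epsilon^2}{1-\theta\epsilon}(t-1)^2=(1+O(\epsilon))\,\theta\epsilon\,\phi(t),$$

uniformly in $t$. Hence

$$\eta\le(1+O(\epsilon))\frac{\theta\epsilon}{\log M}=(1+O(\epsilon))\frac{\epsilon}{\Gamma(\log M)}.$$

As $t\downarrow0$ we have $f\le M$, while $L(f)=\theta\log(1/t)+O(1)$ and $L(\hat f)=\theta\epsilon\log(1/t)+O(1)$. Thus $L(\hat f)/L(f)\to\epsilon$. Letting $\epsilon\to0$ proves optimality. ∎

## D Proofs of Theorem 2 and Corollary 2.1

**Lemma 3.** *Consider a non-trivial encoder and a state with $f_z>0$.*

*(i) $R_z\le\Gamma(\log\max f_z)\le\Gamma(\log(1/p(z)))$.*

*(ii) If $K(\hat f_z)\le I(Y;Z)$, then $R_z\le\max\{2,\Gamma(\beta_0I(Y;Z))\}$.*

*(iii) If $K(\hat f_z)\le I(Y;Z)$ and the dataset has noise floor $\gamma$, then $R_z\le\Lambda(\gamma)$.*

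*Proof.* Let $S=\beta_0[I(Y;Z)+L(\hat f_z)]$, and recall that $\beta_0I(Y;Z)\le I(X;Z)$.

In case (i), Eq. (4) gives

$$S\le I(X;Z)+\Gamma(\log\max f_z)L(f_z),$$

and we have $\Gamma\ge1$ and $f_z\le1/p(z)$.

In case (ii), Eq. (5) gives

$$S\le2I(X;Z)+\Gamma(\beta_0I(Y;Z))L(f_z).$$

In case (iii), $p(y|z)$ is a mixture of the $p(y|x)$, so $\hat f_z\ge\gamma$. By (A2), $L(\hat f_z)\le(\Lambda(\gamma)-1)I(Y;Z)$. Thus $S\le\Lambda(\gamma)I(X;Z)$.

In each case, divide by $I(X;Z)+L(f_z)$. ∎

**Proof of Theorem 2.** For (a), collapse onto a most probable state $z$. Its probability does not decrease along the segment. Lemma 3(i) therefore bounds $R_z$, for all $0<t<1$, by the initial value of $\Gamma(H_\infty(Z))$.

For (b) and (c), collapse onto a used state $z$ that minimizes $K(\hat f_z)$. For $t<1$, the densities of the other states do not change. The density of $z$ becomes a convex combination of its initial value and the constant $1$. By convexity of $K$, the state $z$ remains a minimizer, so $K(\hat f_z)\le I(Y;Z)$ at every $0<t<1$. By data processing, $I(Y;Z)$ never exceeds its initial value. Lemma 3(ii) or (iii) now applies along the segment.

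In all cases $R_z<\beta_0/\beta$ for $0<t<1$. Lemma 1 and continuity at the endpoints finish the proof. ∎

**Proof of Corollary 2.1.** The bound for $m$ states follows from $H_\infty(Z)\le\log m$ and $\Gamma(\log m)=\frac m{m-1}\log m$. The noise bound is Theorem 2(c).

For the label bound, use $\phi(t)\le(t-1)^2$ and the maximal correlation inequality $\operatorname{Var}(\mathbb E[g(Y)|X])\le\rho^2\operatorname{Var}g(Y)$, applied to indicators. They give

$$I(Y;Z)\le I(X;Y)\le\sum_y\frac{\operatorname{Var}p(y|X)}{p(y)}\le\rho^2\sum_y(1-p(y))\le\frac{C-1}{\beta_0}.\tag{10}$$

Now apply Theorem 2(b). ∎

## E Proofs of Corollary 2.2 and Theorem 3

**Descent.** We recall the standard variational argument for (6), with the convention $e^{-\infty}=0$. Fix an encoder $p(z|x)$. Whenever $p(z|x)>0$ we have $u_z(x)>0$, so $N(x)>0$. For another encoder $q$, define

$$F(q)=\sum_{x,z}p(x)q(z|x)\log\frac{q(z|x)}{p(z)u_z(x)}=\mathbb E\,D\big(q(\cdot|X)\,\|\,p^+(\cdot|X)\big)-\mathbb E\log N(X).$$

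Nonnegativity of KL divergence gives $\mathrm{IB}_\beta(q)\le F(q)$, with equality at $q=p$. The function $F$ is convex, with unique minimizer $p^+$. If $p^+\ne p$, every point other than $p$ on the segment from $p$ to $p^+$ therefore has strictly smaller objective. In particular, local minima are fixed points.

**Balance at a fixed point.** At a non-trivial fixed point $f_z=u_z/N$, that is,

$$\log f_z(x)=\beta\,\mathbb E[\log\hat f_z(Y)\mid X=x]-\log N(x).$$

Averaging over $p(x,z)$ gives $I(X;Z)=\beta I(Y;Z)-\mathbb E\log N$. For a used state with $\hat f_z>0$ we have $f_z>0$, and averaging over $p(x)$ gives $-L(f_z)=-\beta L(\hat f_z)-\mathbb E\log N$. Subtracting, we obtain

$$R_z=\beta_0/\beta.\tag{11}$$

**Proof of Corollary 2.2.** Under a noise floor, all the $\hat f_z$ are bounded above and away from zero, and so are the $u_z$. The update is therefore continuous on the compact set of $m$-state encoders, including where a state becomes unused. The objective values decrease and converge. At any limit point the update must then preserve the objective, so that point is fixed.

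At a non-trivial fixed point, Eq. (11) would hold for every used state. Lemma 3 and Eq. (10) show that this contradicts the hypothesis on $\beta$. All limit points are therefore trivial, and $I(X;Z)\to0$. ∎

**Proof of Theorem 3.** The encoder is a fixed point. Put $\sigma_z=\big(K(\hat f_z)/\min_yp(y)\big)^{1/2}$, so that $\sum_zp(z)\sigma_z^2=\sigma^2$. The inequality $\phi(t)\ge(\sqrt t-1)^2$ gives $|\hat f_z(y)^{1/2}-1|\le\sigma_z$ for all $y$. Hence

$$(1-\sigma_z)_+^{2\beta}\le u_z(x)\le(1+\sigma_z)^{2\beta}.$$

The function $v\mapsto(1-v)_+^{2\beta}$ is convex and nonincreasing, and $\sum_zp(z)\sigma_z\le\sigma$. By Jensen's inequality, $N(x)\ge(1-\sigma)^{2\beta}$.

Choose a used state with $\sigma_z\le\sigma$. Then $\hat f_z>0$ and

$$\max f_z\le\Big(\frac{1+\sigma}{1-\sigma}\Big)^{2\beta}.$$

Eq. (11) and Lemma 3(i) give the result. ∎

## F Proofs for the Worst-Case Datasets

### F.1 Proof of Lemma 2

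Write

$$\mathrm{IB}_\beta=H(X)-\beta H(Y)+(1-\beta)H(Z)-H(X,Z)+\beta H(Y,Z).$$

Consider an encoder near the identity, with $\epsilon=P(Z\ne X)>0$. If a fixed distribution on a finite set is perturbed by $O(\epsilon)$, and mass $v$ lands outside its original support, then its entropy changes by $v\log(1/v)+O(\epsilon)$.

For $Z$ we have $v=0$, and for $(X,Z)$ we have $v=\epsilon$. For $(Y,Z)$, the definition of $d$ gives $d\epsilon\le v\le\epsilon$. The objective therefore increases by at least

$$(\beta d-1)\,\epsilon\log(1/\epsilon)-O(\epsilon).$$

The implied constant depends only on $\beta$ and the dataset, so this is positive for all small $\epsilon$. ∎

We also need a test for global optimality. Suppose that $H(X)=\beta_0I(X;Y)$. For $\beta\ge\beta_0$, every encoder satisfies

$$\mathrm{IB}_\beta\ge-(\beta-\beta_0)I(Y;Z)\ge-(\beta-\beta_0)I(X;Y),\tag{12}$$

and $Z=X$ attains equality.

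### F.2 Proof of Theorem 4

The dataset is the $m$-ary coloring channel with uniform input. Gu and Polyanskiy (2023) show that its coefficient in (2) is

$$\eta=\frac{\log m-\log(m-1)}{\log m}.$$

This equals $I(X;Y)/H(X)$, so (12) gives global optimality. Lemma 2 applies with $d=1/(m-1)$, so $\beta_F^{(m)}\le m-1$. The remaining inequalities are $(m-1)\log\frac m{m-1}\le1$ and Corollary 2.1. ∎

For this channel $\hat f-1=-(f-1)/(m-1)$, so $\rho^{-2}=(m-1)^2$. At $m=10$ this is the value $81$ in Section 1.1.

### F.3 Proof of Theorem 5

We use the Wozencraft ensemble (see Justesen, 1972). Identify $\mathbb F_{2^n}$ with $n$-bit strings by choosing a basis. For each of the $2^n-1$ nonzero elements $\alpha$, the set $\{(x,\alpha x)\}$ is a binary linear code of length $2n$. Each nonzero word belongs to at most one of these codes.

Let $h_2$ be the binary entropy in bits, so that $h_2(1/10)<1/2$. The number of nonzero words of weight at most $2n/10$ is at most

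$$2^{2nh_2(1/10)}-1<2^n-1.$$

Hence, for some $\alpha$, any two distinct codewords differ in more than one tenth of their coordinates.

Let $X$ be uniform on $\mathbb F_{2^n}$. Let $Y$ consist of a uniform index $i\in\{1,\dots,2n\}$ and the $i$th bit of $(X,\alpha X)$. There are $4n$ equally likely labels, and $d>1/10$. Lemma 2 gives strict local minimality for $\beta\ge10$.

For an input distribution $Q$ with density $f$, let $Q_i$ be the law of the $i$th bit. Both halves of the codeword have entropy $H(Q)$. Subadditivity of entropy on each half gives

$$K(\hat f)=\frac1{2n}\sum_{i=1}^{2n}\big(\log2-H(Q_i)\big)\le\frac{n\log2-H(Q)}n=\frac{K(f)}n.$$

Point masses attain equality. Thus $\beta_0=n=H(X)/I(X;Y)$, and (12) gives global optimality. ∎

### F.4 Proof of Theorem 6

Corollary 2.1 gives the upper bound. For the lower bound, fix $\gamma$ and let $m\to\infty$. Let $X$ be uniform on $\{1,\dots,m\}$, put $\lambda=(1-\gamma)/(m-1)$, and set

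$$p(y|x)=\begin{cases}\gamma/m,&y=x,\\(1+\lambda)/m,&y\ne x.\end{cases}$$

Then $Y$ is uniform, the dataset has noise floor $\gamma$, and $\hat f(y)=1-\lambda(f(y)-1)$. Every density is at most $m$, so (A1) gives $\phi(\hat f(y))\le\phi(f(y))\,\phi(\gamma)/\phi(m)$. Hence

$$\beta_0\ge\frac{\phi(m)}{\phi(\gamma)}=(1-o(1))\frac{m\log m}{\phi(\gamma)}.\tag{13}$$

Let $\delta=1/\log m$. Let $\mathcal E$ be the compact set of encoders with states $\{1,\dots,m\}$ such that $p(z|x)\le\delta/m$ whenever $z\ne x$. For large $m$, all of them are non-trivial. Uniformly over $\mathcal E$,

$$P(Z=z)=\frac{1+O(\delta)}m,\qquad f_z(z)=m(1+O(\delta)),\qquad f_z(x)=O(\delta)\quad(x\ne z).$$

Consequently,

$$\hat f_z(z)=\gamma+O(\delta),\qquad\hat f_z(y)=1+\lambda+O(\delta/m)\quad(y\ne z).$$

Put $J=(1-\gamma)\log(1/\gamma)$. For $z\ne x$,

$$\frac1\beta\log\frac{u_x(x)}{u_z(x)}=\sum_yp(y|x)\log\frac{\hat f_x(y)}{\hat f_z(y)}=\frac{J+o(1)}m.$$

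Here $y=x$ contributes $(\gamma\log\gamma+o(1))/m$, and $y=z$ contributes $(\log(1/\gamma)+o(1))/m$. All other terms together contribute $O(\delta/m)$.

Fix $\epsilon>0$ and take $\beta=(1+\epsilon)\,m\log m/J$. For large $m$, every encoder in $\mathcal E$ then satisfies

$$p^+(z|x)\le\frac{P(Z=z)\,u_z(x)}{P(Z=x)\,u_x(x)}\le2m^{-1-\epsilon/2}<\frac\delta m\qquad(z\ne x).$$

So the update maps $\mathcal E$ into its interior, relative to the set of all $m$-state encoders.

Choose a minimizer of $\mathrm{IB}_\beta$ over $\mathcal E$. Its update lies in $\mathcal E$, so by the strict descent shown in Appendix E it is a fixed point. It therefore lies in the interior of $\mathcal E$ and is a non-trivial local minimum. Together with (13), this gives

$$\frac{\beta_0}{\beta_F}\ge\frac{1-o(1)}{1+\epsilon}\cdot\frac J{\phi(\gamma)}=\frac{1-o(1)}{1+\epsilon}\,\Lambda(\gamma).$$

Let $m\to\infty$ and then $\epsilon\to0$. ∎
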